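# The computational price of sharp bounds on the MMD with mismeasured data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a proportion $\epsilon$ of one sample is recorded as part of the other, the Maximum Mean Discrepancy (MMD) is identified only up to an interval $[L,U]$. Nafshi and Makar state that a fast estimator reaches these sharp bounds at rate $n^{-1/2}$ if $\epsilon$ is sufficiently small. We treat every $\epsilon\in(0,1)$ and determine how the attainable rate depends on running time. For fixed $\epsilon$, we estimate $U$ at rate $(\log n)^{-1/2}$ in nearly quadratic time. Under the randomized Satisfiability Hypothesis, no polynomial-time estimator improves this exponent, even for the Gaussian kernel, and the minimax rate $n^{-1/2}$ requires time $\exp(n^{1-o(1)})$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we identify how small $\epsilon$ must be: for $\epsilon\asymp n^{-\beta}$, the rate $n^{-1/2}$ is attainable in polynomial time exactly when $\beta\ge1/2$, or $\beta\ge1/4$ if the observed distributions are separated. We also show that the earlier estimator can be inconsistent at every fixed small $\epsilon$, and that iterating it gives the rate $n^{-1/2}$ under an explicit density condition.

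## 1 Introduction

The MMD [1] is a standard way to measure how far apart two populations are. Its usual analysis takes the group labels to be correct. In practice they often are not. A study that compares patients with controls, for example, will count undiagnosed patients as controls, and those patients need not resemble the diagnosed ones.

Nafshi and Makar [2] formalized this problem as $\epsilon$-contamination and characterized the sharp bounds $L$ and $U$ on the true MMD. Their main result [2, Proposition 3] is an $n^{-1/2}$ deviation bound for a stochastic dominance (SD) estimator of $U$, stated for sufficiently small $\epsilon$. The admissible range of $\epsilon$ is not quantified. Their bound for general $\epsilon$ [2, Proposition 1] contains a term of order $\epsilon^2n$, and their stepwise method (S-SD) has no separate convergence theorem.

In this paper we ask what can be guaranteed at a given $\epsilon$ within a given running time. The two endpoints behave very differently. The lower one can be estimated at rate $n^{-1/2}$ in polynomial time. The upper one, which is needed to certify that two populations are similar, exhibits an exponential gap between the statistical and the polynomial-time sample complexity.

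**The paper makes four contributions.** **(1)** We prove the deviation bound of [2], with smaller constants and for every $\epsilon$, for the exact plug-in bounds, and we show that it fails for SD and S-SD. **(2)** As our main result, we give an estimator of $U$ for every time budget, together with a conditional lower bound that matches its exponent (Propositions 3 and 4). **(3)** We show that the polynomial-time rate is polylogarithmic already for the Gaussian kernel on $\mathbb R^3$. **(4)** We give a density condition under which $O(\log n)$ SD steps attain the rate $n^{-1/2}$.

**Related work.** Apart from [2], the closest work is by Inouzhe [3], who studies the *smallest* MMD between trimmings of two distributions. His inequality (2.9) shows that trimmed regions of kernel embeddings concentrate in Hausdorff distance. The $n^{-1/2}$ rate in our Proposition 1 follows from it, so there we claim only the constants. Our main results concern the *largest* MMD, which is a nonconvex problem. Kernel tests with corrupted or missing observations are studied in [4, 5].

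The description of trimmed means by quantiles is classical [6, 7, 8], as is their analysis by Rademacher averages [9]. Our upper estimator adapts the idea of guessing a few points of an optimal subset, which comes from Maurey's sampling argument and its algorithmic uses [10, 11]. Our lower estimator is the Frank–Wolfe method [12], and iterated SD is an instance of the generalized power method [13]. Hopkins and Li [14] use the small-set expansion hypothesis to show that the related problem of certifying resilience is hard to approximate. To our knowledge, the tradeoff between rate and running time for $U$ has not been determined before.

## 2 Preliminaries

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$. As in [2] we assume $0\le k\le\kappa$, and we rescale so that $\kappa=1$. Write $\phi(z)=k(z,\cdot)$, $Pf=\mathbb E_Pf$, $\mu_P=\mathbb E_P\phi$ and $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|$. Every MMD is at most $\sqrt2$.

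Let $1\le m<n$, $\epsilon=m/n$ and $\alpha=\epsilon/(1+\epsilon)<1/2$. We observe independent points $X'=\{x'_i\}_{i=1}^{n-m}$ and $Y'=\{y'_j\}_{j=1}^{n+m}$, whose average laws are $P=P_{X'}$ and $Q=P_{Y'}$. All our negative results use i.i.d. samples. If $C$ is the law of the misplaced points, the true distributions are
$$P_X=(1-\epsilon)P+\epsilon C,\qquad P_Y=(1+\epsilon)Q-\epsilon C.$$
The only restriction on the probability measure $C$ is $\alpha C\le Q$.

**Definition 1.** The identified set and the sharp bounds are
$$\mathcal K=\{(1-\epsilon)\mu_P-(1+\epsilon)\mu_Q+2\epsilon\mu_C:\ \alpha C\le Q\},\qquad L=\inf_{v\in\mathcal K}\|v\|,\quad U=\sup_{v\in\mathcal K}\|v\|.$$

These are the bounds of [2, Claim 1]. The set $\mathcal K$ is convex and weakly compact. Taking $C=Q$ gives $U\ge(1-\epsilon)\mathrm{MMD}(P,Q)$.

Replacing $P,Q$ by the empirical distributions $\widehat P,\widehat Q$ defines $\widehat{\mathcal K},\widehat L,\widehat U$. The set $\widehat{\mathcal K}$ is the convex hull of the vectors
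$$v_S=\hat a+\frac{2\epsilon}{m}\sum_{j\in S}\phi(y'_j),\quad |S|=m,\qquad\text{where }\hat a=(1-\epsilon)\mu_{\widehat P}-(1+\epsilon)\mu_{\widehat Q}.$$
For $f\in\mathcal H$, let $\mathrm{SD}(f)=v_S$, where $S$ indexes the $m$ largest values of $f$ on $Y'$, with ties broken arbitrarily. This vector maximizes $\langle f,\cdot\rangle$ over $\widehat{\mathcal K}$. The SD estimator of [2] is $\|\mathrm{SD}(\hat a)\|$. S-SD moves the $m$ points in batches and recomputes the witness function after each batch.

Our computational lower bounds assume either $\mathrm{NP}\not\subseteq\mathrm{BPP}$ or the following randomized form of the Satisfiability Hypothesis of Stearns and Hunt [15].

**Hypothesis (SH).** There is no $\eta>0$ for which a bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $M$ clauses in time $2^{O(M^{1-\eta})}$.

We do not use the exponential time hypothesis, whose refutation was announced in 2026. The weaker hypothesis SH is compatible with a $2^{o(M)}$ algorithm; see [16].

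## 3 Theory

Our analysis starts from a classical formula [6, 8] for the support function $h(f)=\sup_{v\in\mathcal K}\langle f,v\rangle$.

**Claim 1.** For $\|f\|\le1$,
$$h(f)=\min_{|\gamma|\le1}G(f,\gamma),\qquad G(f,\gamma)=(1-\epsilon)(Pf-\gamma)+(1+\epsilon)Q|f-\gamma|.$$

*Proof.* Write $\alpha C=gQ$, where $0\le g\le1$ and $Qg=\alpha$. The measure $(1-\epsilon)P+(1+\epsilon)(2g-1)Q$ has mass zero. Hence its embedding $v$ satisfies, for all $\gamma$,
$$\langle f,v\rangle=(1-\epsilon)(Pf-\gamma)+(1+\epsilon)Q[(2g-1)(f-\gamma)]\le G(f,\gamma).$$
Equality holds if $\gamma$ is a $(1-\alpha)$-quantile of $f$ under $Q$, and $g$ equals $1$ above $\gamma$ and $0$ below it. ∎

The propositions that follow are proved in the appendix.

**Estimation with unlimited time.** Let $d_H$ be the Hausdorff distance between $\widehat{\mathcal K}$ and $\mathcal K$. It bounds both $|\widehat L-L|$ and $|\widehat U-U|$.

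**Proposition 1.** For every $\epsilon\in(0,1)$ and $\tau>0$,
$$\Pr\{d_H>b_0+\tau\}\le2\exp(-n\tau^2/b_1),\qquad b_0=4\sqrt{(1+\epsilon)/n},\quad b_1=2.$$
In particular, $\mathbb E\,d_H\le9/\sqrt n$. Conversely, for any two points $z_0,z_1$, every estimator of $U$ has worst-case mean absolute error at least $\|\phi(z_0)-\phi(z_1)\|/(16\sqrt n)$.

For comparison, [2, Proposition 3] has $b_0=4(1+\epsilon)/\sqrt n$ and $b_1=2((1-\epsilon)^3+(1+\epsilon)(1+3\epsilon)^2)\ge4$, and it requires small $\epsilon$. On the other hand, $\widehat U$ is a maximum over $\binom{n+m}{m}$ subsets. The next proposition describes what is lost when SD is used in its place.

**Proposition 2.** We always have $0\le\widehat U^2-\|\mathrm{SD}(\hat a)\|^2\le4\epsilon^2$. There are a kernel and a pair $P,Q$ on three points with the following property. For every fixed $\epsilon\in(0,1/2)$, with probability at least $1/2-o(1)$, the squared SD and S-SD estimates equal $U^2-2\epsilon^2+o(1)$.

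Thus [2, Proposition 3] needs an additional assumption. Its proof treats the maximizer of a linear approximation as an exact maximizer, and the resulting bias does not decrease with $n$.

**Estimation within a time budget.** For $\Delta\ge0$ and $t>0$, define
$$\rho(t)=\frac{\epsilon^2}{(1-\epsilon)\Delta\,t+\epsilon\sqrt t}.$$
Our estimator, restarted SD (**R-SD**), adds $t$ random points of $Y'$ to the witness $\hat a$, takes one SD step, and keeps the best of many such trials. Section 4 gives the details.

**Proposition 3.** Let $\epsilon\in(0,1)$, $1\le t\le n$ and $\mathrm{MMD}(P,Q)\ge\Delta$. Algorithm 1 uses $O(n^2+\alpha^{-t}nt\log n)$ arithmetic operations and kernel evaluations. Given the data, its output $V$ satisfies
$$V^2\le\widehat U^2\le V^2+8\epsilon^2/t$$
with probability at least $1-1/n$. Moreover,
$$\mathbb E|V-U|\le20/\sqrt n+24\rho(t).$$
Algorithm 2 runs in polynomial time, and its output $W$ satisfies $\widehat L\le W\le\widehat L+n^{-1/2}$ and $\mathbb E|W-L|\le10/\sqrt n$.

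With $t=\lfloor\log(2n)/\log(1/\alpha)\rfloor$, R-SD takes $O(n^2\log^2n)$ operations. Its error is then
$$O\Big(n^{-1/2}+\epsilon\sqrt{\log(1/\alpha)/\log n}\Big),$$
uniformly over kernels, distributions and dimensions.

To state the converse, let $m=m_n$ and $\ell=\ell_n$ be integer sequences computable in time polynomial in $n$, with $\log_2(2n)\le\ell_n\le n$ and $\ell_n\le\ell_{n+1}\le2\ell_n$. A possibly randomized estimator has *budget* $\ell$ if its running time is polynomial in $2^{\ell_n}$ and the input length. Polynomial time corresponds to $\ell_n=\lceil\log_2(2n)\rceil$. R-SD has budget $\ell$ when $t=\lfloor\ell/\log_2(1/\alpha)\rfloor$.

**Proposition 4.** Let $k(z,z')=\exp(-\|z-z'\|^2/2)$, and fix a rational $\Delta\in[0,1/4]$. For an estimator $T$, let $\mathcal R_n$ be the supremum of $\mathbb E|T-U|$ over all $d$ and all finitely supported $P,Q$ on $\mathbb Q^d$ with $\mathrm{MMD}(P,Q)\ge\Delta$. For every $\eta>0$:

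1. Under SH, if $T$ has budget $\ell$, then $\mathcal R_n\ge\rho(\ell_n^{1+\eta})$ for infinitely many $n$.
2. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $T$ runs in polynomial time, then $\mathcal R_n\ge\rho(n^\eta)$ for infinitely many $n$.

For fixed $\epsilon$, the optimal error with budget $\ell$ is therefore $n^{-1/2}+\rho(\ell)$, up to an arbitrarily small power of $\ell$. The table lists the main consequences.

| | $\Delta=0$ | fixed $\Delta>0$ |
|---|---|---|
| Best polynomial-time rate, $\epsilon$ fixed | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ |
| Logarithm of the time needed for rate $n^{-1/2}$, $\epsilon$ fixed | $n$ | $n^{1/2}$ |
| For $\epsilon\asymp n^{-\beta}$, rate $n^{-1/2}$ is attainable in polynomial time iff | $\beta\ge1/2$ | $\beta\ge1/4$ |

R-SD attains every entry unconditionally. The exponents in the first two rows are optimal under SH. The thresholds in the last row, where $0<\beta<1$, are exact if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

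The two bounds meet for the following reason. A sample of $t$ points locates the mean of the optimal subset to within $t^{-1/2}$, and finding such a sample costs $e^{O(t)}$. Conversely, a formula with $t$ clauses can be encoded in $O(t/\alpha)$ nearly equidistant points, in such a way that its satisfiable fraction moves $U$ on the scale $\epsilon t^{-1/2}$.

**Estimation in a fixed dimension.** The distributions in Proposition 4 have growing dimension. A different construction shows that three dimensions already rule out every polynomial rate.

**Proposition 5.** Let $\epsilon$ stay in a compact subinterval of $(0,1)$, and define $\mathcal R_n$ as in Proposition 4 with $\Delta=0$ and $d=3$. Let $T$ run in polynomial time. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for every $\eta>0$ we have $\mathcal R_n\ge n^{-\eta}$ infinitely often. Under SH, $\mathcal R_n\ge(\log_2n)^{-c}$ infinitely often, for a constant $c$ that does not depend on $T$.

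**Fast estimation under a density condition.** The hard distributions are discrete. If witness functions have thin upper tails, the rate $n^{-1/2}$ becomes cheap. Let $\omega=(1-\epsilon)\mathrm{MMD}(P,Q)>0$, and consider the following condition.

**(D)** Whenever $\|f\|\ge3\omega/4$ and $\mathrm{dist}(f,\mathcal K)\le\omega/4$, the law of $f/\|f\|$ under $Q$ has a density, and this density is at most $\omega/16$ above the $(1-2\alpha)$-quantile.

**Proposition 6.** Assume (D). Set $v_0=(1-\epsilon)(\mu_{\widehat P}-\mu_{\widehat Q})$ and $v_{j+1}=\mathrm{SD}(v_j)$. If $b_0+\tau\le\omega/4$, then with probability at least $1-3e^{-n\tau^2/2}$, for all $j$,
$$\big|\,\|v_j\|-U\big|\le11(b_0+\tau)+\sqrt2\,(3/4)^j.$$

For example, take $k(z,z')=(1+\langle z,z'\rangle)/2$ on the unit ball of $\mathbb R^d$ with $d\ge2$. Let $Q$ be uniform on a solid ellipsoid, and let $P$ have a different mean. The functions $f/\|f\|$ in (D) are then affine with slope bounded away from zero. Their densities tend to zero at the upper endpoint, uniformly in $f$. Hence (D) holds for all sufficiently small fixed $\epsilon$.

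## 4 Approach

Both algorithms use only the Gram matrix and the SD step.

> **Algorithm 1 (R-SD, upper bound).** Input: $X',Y',t$.
> 1. Repeat $\lceil2\alpha^{-t}\ln n\rceil$ times:
>    - Draw $j_1,\dots,j_t$ independently and uniformly from $\{1,\dots,n+m\}$.
>    - Set $f=\hat a+\frac{2\epsilon}{t}\sum_{i=1}^t\phi(y'_{j_i})$ and $s=\mathrm{SD}(f)$.
>    - Record the score $2\langle f,s\rangle-\|f\|^2$.
> 2. Return $V=\|s\|$ for the trial with the highest score.

> **Algorithm 2 (lower bound).** Input: $X',Y'$.
> 1. Choose any $v_0\in\widehat{\mathcal K}$, and set $J=\lceil32\epsilon^2n\rceil$.
> 2. For $j=0,\dots,J-1$, set $v_{j+1}=v_j+\frac2{j+2}\big(\mathrm{SD}(-v_j)-v_j\big)$.
> 3. Return $W=\|v_J\|$.

By Propositions 1 and 3, the interval
$$\Big[\,W-n^{-1/2}-b_0-\tau,\ \ \sqrt{V^2+8\epsilon^2/t}+b_0+\tau\,\Big]$$
contains $[L,U]$, and hence the true MMD, with probability at least $1-1/n-2e^{-n\tau^2/2}$.

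The rates also hold in the bit model. Replace the Gram matrix by a rational positive semidefinite matrix with entries in $[0,1]$ and entrywise error at most $1/n$. This changes every squared norm in $\widehat{\mathcal K}$ by at most $4/n$.

## 5 Conclusion

The sharp bounds on the MMD can be estimated at rate $n^{-1/2}$ at every contamination level. For the upper bound, the obstacle is computation. We gave an estimator for every time budget and showed that its exponent is optimal under SH. We also gave two precise versions of the small-$\epsilon$ guarantee of [2]: one in terms of $n$, and one in terms of the distributions.

Our computational lower bounds are conditional, and they concern worst-case distributions that may depend on $n$. The exact exponent in a fixed dimension remains open. So does the question of whether the factor $\log(1/\alpha)$ in the budget of R-SD is necessary.

## A Proof for Proposition 1

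We use the contraction inequality with an offset [17]. For independent uniform signs $\sigma_j$ and bounded real functions $c,a_j$ of a parameter $\theta$,
$$\mathbb E\sup_\theta\Big[c(\theta)+\sum_j\sigma_j|a_j(\theta)|\Big]\le\mathbb E\sup_\theta\Big[c(\theta)+\sum_j\sigma_ja_j(\theta)\Big].$$

**Upper bound.** Let $\widehat G$ be the empirical version of $G$, and put
$$D_\pm=\sup_{\|f\|\le1,\,|\gamma|\le1}\pm(\widehat G-G)(f,\gamma).$$
The Hausdorff distance between bounded closed convex sets is the uniform distance between their support functions on the unit ball. Claim 1 therefore gives $d_H\le\max(D_+,D_-)$.

Let $n_2=n+m\ge3$ and $\xi=\sum_i(\phi(x'_i)-\mathbb E\phi(x'_i))$. Then
$$n(\widehat G-G)=\langle f,\xi\rangle+\sum_j\big(|f(y'_j)-\gamma|-\mathbb E|f(y'_j)-\gamma|\big).$$
Symmetrize the sum with an independent copy of $Y'$. Split the supremum in two, giving half of $\pm\langle f,\xi\rangle$ to each part, and apply contraction:
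$$n\,\mathbb ED_\pm\le\mathbb E\sup_{f,\gamma}\Big[\pm\langle f,\xi\rangle+2\sum_j\sigma_j|f(y'_j)-\gamma|\Big]\le\mathbb E\Big\|\pm\xi+2\sum_j\sigma_j\phi(y'_j)\Big\|+2\,\mathbb E\Big|\sum_j\sigma_j\Big|.$$
The first term involves a sum of independent centered vectors, so it is at most $\sqrt{n-m+4n_2}\le\sqrt{5n_2}$. For the second, with $i=\lfloor n_2/2\rfloor$,
$$\mathbb E\Big|\sum_j\sigma_j\Big|=n_2\binom{2i}{i}4^{-i}\le\frac{n_2}{\sqrt{3i+1}}\le\frac{\sqrt{3n_2}}2.$$
Since $\sqrt5+\sqrt3<4$, we obtain $\mathbb ED_\pm\le b_0$.

Replacing one of the $2n$ observations changes $D_\pm$ by at most $\sqrt2/n$. McDiarmid's inequality gives $\Pr\{D_\pm>b_0+\tau\}\le e^{-n\tau^2/2}$, which proves the tail bound. Integrating it gives $\mathbb E\,d_H\le b_0+\sqrt{2\pi/n}\le9/\sqrt n$.

**Lower bound.** We use Le Cam's method, as [18] does for clean data. Put $D=\|\phi(z_1)-\phi(z_0)\|$, $P=\delta_{z_0}$ and $Q=(1-q)\delta_{z_0}+q\delta_{z_1}$ with $q\le1/2$. If $C$ gives mass $c$ to $z_1$, the corresponding element of $\mathcal K$ has norm $|2\epsilon c-(1+\epsilon)q|D$. We have $0\le\epsilon c\le(1+\epsilon)q$, and $c=0$ is admissible. Hence $U=(1+\epsilon)qD$.

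Compare $q=1/2$ with $q=1/2-1/(4\sqrt{n_2})$. The two values of $U$ differ by at least $D/(4\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/4$, so their total variation distance is below $1/2$. Under one of the two laws, the mean error is therefore at least $D/(16\sqrt n)$. If $D\ge1$, both pairs satisfy $\mathrm{MMD}(P,Q)\ge1/4$, so this bound also applies to the classes in Proposition 4. ∎

## B Proof for Proposition 2

**Lemma 1.** For $f\in\mathcal H$, $v\in\widehat{\mathcal K}$ and $s=\mathrm{SD}(f)$,
$$\widehat U^2\ge\|s\|^2\ge2\langle f,s\rangle-\|f\|^2\ge\|v\|^2-\|f-v\|^2.$$

*Proof.* The three inequalities follow, in order, from $s\in\widehat{\mathcal K}$, from $\|s-f\|^2\ge0$, and from $\langle f,s\rangle\ge\langle f,v\rangle$. ∎

Take $f=\hat a$ and let $v$ have norm $\widehat U$. Then $\|f-v\|\le2\epsilon$, which proves the first assertion.

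For the second, take the points $z_0=(1,0)$, $z_+=(0,2)$ and $z_-=(0,-1)$, and let
$$k(z,z')=\frac{2+\langle z,z'\rangle}{6},\qquad P=\delta_{z_0},\qquad Q=\tfrac13\delta_{z_+}+\tfrac23\delta_{z_-}.$$
The law $Q$ has mean zero. If $C$ has mean $(0,c)$, the corresponding squared MMD is $((1-\epsilon)^2+4\epsilon^2c^2)/6$. Since $\alpha<1/3$, the choice $C=\delta_{z_+}$ is admissible, and $U^2=((1-\epsilon)^2+16\epsilon^2)/6$.

By the central limit theorem, with probability tending to $1/2$ the mean second coordinate of $Y'$ lies in $(0,n^{-1/3})$. On this event, for large $n$, the sample $Y'$ contains more than $m$ copies of $z_-$. Every witness $\beta_1\mu_{\widehat P}-\beta_2\mu_{\widehat Q}$ with $\beta_1,\beta_2>0$ is larger at $z_-$ than at $z_+$, so SD selects only copies of $z_-$.

Moving these copies lowers the mean second coordinate of $X'$ and raises that of $Y'$. Every later batch of S-SD therefore also consists of copies of $z_-$. Both squared estimates equal $((1-\epsilon)^2+4\epsilon^2)/6+o(1)=U^2-2\epsilon^2+o(1)$. ∎

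## C Proof for Proposition 3

**Algorithm 1.** After $O(n^2)$ preprocessing, a trial evaluates $f$ on $Y'$, selects the $m$ largest values and computes the score in $O(nt)$ operations. Only the final norm costs another $O(n^2)$.

Condition on the data. By convexity, $\widehat U=\|v_S\|$ for some $S$ of size $m$. All $t$ indices of a trial fall in $S$ with probability $\alpha^t$. Given this event, they are independent and uniform on $S$, so
$$\mathbb E\|f-v_S\|^2\le4\epsilon^2/t.$$
Put $r^2=8\epsilon^2/t$. By Markov's inequality and Lemma 1, each trial has score at least $\widehat U^2-r^2$ with probability at least $\alpha^t/2$. All trials fail with probability at most $1/n$. Otherwise, Lemma 1 gives $V^2\le\widehat U^2\le V^2+r^2$.

On this event, $0\le\widehat U-V\le\min(r,r^2/\widehat U)$. If $\widehat U\ge U/2$, then
$$|V-U|\le d_H+\min(r,2r^2/U)\le d_H+\frac{3r^2}{U+r}.$$
If $\widehat U<U/2$, then $|V-U|\le U\le2d_H$. Because $U\ge(1-\epsilon)\Delta$, we have $3r^2/(U+r)\le24\rho(t)$. The error never exceeds $\sqrt2$, so Proposition 1 yields
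$$\mathbb E|V-U|\le18/\sqrt n+\sqrt2/n+24\rho(t)\le20/\sqrt n+24\rho(t).$$

**Algorithm 2.** We include the standard Frank–Wolfe argument. The squared diameter of $\widehat{\mathcal K}$ is at most $8\epsilon^2$. Let $v^*\in\widehat{\mathcal K}$ have norm $\widehat L$, and put $e_j=\|v_j\|^2-\widehat L^2$. Then
$$2\langle v_j,\mathrm{SD}(-v_j)-v_j\rangle\le2\langle v_j,v^*-v_j\rangle\le-e_j.$$
Hence $e_{j+1}\le\frac j{j+2}e_j+\frac{32\epsilon^2}{(j+2)^2}$, and induction gives $e_j\le32\epsilon^2/(j+2)$ for $j\ge1$. Thus $0\le W-\widehat L\le n^{-1/2}$, and Proposition 1 completes the proof. ∎

## D Proof for Proposition 4

Let $\mathrm{val}(\Phi)$ be the largest number of simultaneously satisfiable clauses of a formula $\Phi$. We use the following published result.

**Quasilinear PCP theorem [19, 20].** There are a constant $\zeta\in(0,1)$ and a polynomial-time map from 3-CNF formulas with $M_0$ clauses to 3-CNF formulas $\Phi$ with $M\le M_0(\log M_0)^{O(1)}$ clauses. Satisfiable inputs give $\mathrm{val}(\Phi)=M$, and unsatisfiable inputs give $\mathrm{val}(\Phi)\le(1-\zeta)M$.

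We first turn $\Phi$ into a quadratic form, and then turn the quadratic form into a pair of distributions.

**Lemma 2.** Given $\Phi$, let $N=12M$. In polynomial time one can compute a rational $c_\Phi$ and a symmetric rational $N\times N$ matrix $B$, with zero diagonal and absolute row sums at most $1/8$, such that
$$\max_{y\in[-1,1]^N}y^\top By=\max_{y\in\{\pm1\}^N}y^\top By=\frac{\mathrm{val}(\Phi)-c_\Phi}8.$$

*Proof.* By repeating literals, we may assume that each clause has three. For each of the $3M$ literal occurrences $o$, introduce variables $s_o,w_o\in[0,1]$. For each variable $x$ of $\Phi$, let $\bar w_x$ be the average of $w_o$ over the occurrences of $x$. Put $\lambda_o=\bar w_x$ if $o$ is the literal $x$, and $\lambda_o=1-\bar w_x$ if it is $\neg x$. Define
$$F=\sum_os_o\lambda_o-\sum_{\{o,o'\}\text{ in one clause}}s_os_{o'}.$$

The polynomial $F$ is multilinear in $(s,\bar w)$, which ranges over a full cube. Its maximum is therefore attained at a Boolean point. For Boolean $\bar w$, the best contribution of a clause is $1$ if the clause is satisfied and $0$ otherwise. Thus $\max F=\mathrm{val}(\Phi)$.

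Each of the $6M$ variables $s_o,w_o$ has a linear coefficient of absolute value at most $1$, and quadratic coefficients of total absolute value at most $3$. Substituting $(1+y_i)/2$ for these variables gives
$$F=c_\Phi+\sum_ih_iy_i+F_2(y).$$
Here $|h_i|\le5/4$, and $F_2$ is a multilinear quadratic form in which each variable has total absolute coefficient at most $3/4$.

Multiply $\sum_ih_iy_i$ by the average of $6M$ new variables in $[-1,1]$. The maximum does not change, because the best average is $\pm1$ and its sign can be absorbed by $y\mapsto-y$. After removing $c_\Phi$, we have a multilinear quadratic form in $N$ variables, each with total absolute coefficient at most $2$. Write this form as $8y^\top By$. ∎

**Lemma 3.** Given $\Phi,\epsilon,\Delta$, there are explicit distributions $P,Q$ on $d=\lfloor N/\alpha\rfloor+2$ points of $\mathbb R^d$ such that $\mathrm{MMD}(P,Q)\ge\frac32\Delta$ and
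$$U^2=A+\frac{\epsilon^2\,\mathrm{val}(\Phi)}{2eN^2},\qquad U\le\overline U:=3\Big((1-\epsilon)\Delta+\frac\epsilon{\sqrt N}\Big),$$
where $A$ is an explicit function of $N,\epsilon,\Delta,c_\Phi$.

*Proof.* Take $\lfloor N/\alpha\rfloor\ge2N$ *full* indices, one *remainder* index, and one index $*$. Label $2N$ of the full indices by $(i,\sigma)$, where $i\le N$ and $\sigma=\pm1$. Let $\Lambda$ have unit diagonal, entries
$$\Lambda_{(i,\sigma),(j,\sigma')}=\ln(1+\sigma\sigma'B_{ij})\qquad(i\ne j),$$
and zeros elsewhere. Since $|\ln(1+b)|\le2|b|$ for $|b|\le1/8$, its off-diagonal absolute row sums are at most $1/2$. Thus $\frac12I\preceq\Lambda\preceq\frac32I$.

Our points $z_b$ are the columns of $\Lambda^{1/2}$. They are unit vectors, so $k(z_b,z_{b'})=\exp(\Lambda_{bb'}-1)$. Consequently, a signed measure $\nu$ of mass zero on these points has
$$\|\mu_\nu\|^2=(1-e^{-1})\sum_b\nu_b^2+e^{-1}\sum_{i,j}B_{ij}(\nu_{i,+}-\nu_{i,-})(\nu_{j,+}-\nu_{j,-}).\tag{1}$$

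Let $u$ equal $1$ on the full indices, $N/\alpha-\lfloor N/\alpha\rfloor$ on the remainder index, and $0$ on $*$. With $s=2\Delta$, put
$$Q=\alpha u/N,\qquad P=(1-s)Q+s\delta_{z_*}.$$
By (1), $\mathrm{MMD}(P,Q)=s\|\phi(z_*)-\mu_Q\|\ge s\sqrt{1-e^{-1}}\ge\frac32\Delta$.

The admissible laws are $C=x/N$ with $0\le x\le u$ and $\sum_bx_b=N$. For such a law,
$$P_X-P_Y=(1-\epsilon)s\,\delta_{z_*}+\frac{2\epsilon}N(x-au),\qquad a=\frac{2\epsilon+(1-\epsilon)s}{2(1+\epsilon)}\le\frac12.$$
Put $y_i=x_{i,+}-x_{i,-}\in[-1,1]$. By (1), the squared MMD is
$$(1-e^{-1})\Big[(1-\epsilon)^2s^2+\frac{4\epsilon^2}{N^2}\|x-au\|_2^2\Big]+\frac{4\epsilon^2}{eN^2}\,y^\top By.\tag{2}$$
Since $x_b-2au_b\le(1-2a)u_b\le1-2a$,
$$\|x-au\|_2^2=\sum_bx_b(x_b-2au_b)+a^2\|u\|_2^2\le N(1-2a)+a^2\|u\|_2^2.$$
Equality holds whenever $x$ is the indicator of $N$ full indices. If $y\in\{\pm1\}^N$ maximizes $y^\top By$, the indicator of $\{(i,y_i):i\le N\}$ therefore maximizes both terms of (2) at once. Lemma 2 now gives the formula for $U^2$.

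If $s=0$, then $a=\alpha$ and $\|u\|_2^2\le N/\alpha$, so $\|x-au\|_2^2\le N$. Also $y^\top By\le N/8$, and hence $U\le2\epsilon/\sqrt N$. For general $s$, the set $\mathcal K$ is translated by $(1-\epsilon)s(\phi(z_*)-\mu_Q)$, whose norm is at most $3(1-\epsilon)\Delta$. ∎

**The gap.** Let $\Phi$ come from the PCP theorem. Let $U_1$ be the explicit value obtained by setting $\mathrm{val}(\Phi)=M$ in Lemma 3. For satisfiable inputs, $U=U_1$. For unsatisfiable inputs,
$$U_1^2-U^2\ge g_0:=\frac{\zeta\epsilon^2}{24eN}.$$
The function $x\mapsto\sqrt{x^2+g_0}-x$ is decreasing, and $g_0\le\overline U^2$. In the unsatisfiable case we therefore have
$$U_1-U\ge\sqrt{\overline U^2+g_0}-\overline U\ge\frac{g_0}{3\overline U}=\frac{\zeta\rho(N)}{216e}\ge g:=\frac{\zeta\rho(N)}{600}.$$

**The decision procedure.** Suppose that $\mathcal R_n\le g/20$. Replace each point by a rational point within distance $g/100$. The points remain distinct. The map $\phi$ is 1-Lipschitz, so $U$ changes by at most $g/50$, and we still have $\mathrm{MMD}(P,Q)=2\Delta\|\phi(z_*)-\mu_Q\|\ge\Delta$.

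Simulate $X',Y'$ to within total variation distance $1/100$ and run $T$. Accept if its output exceeds $U_1-g/2$, where this threshold is computed to accuracy $g/100$. By Markov's inequality, the error of $T$ exceeds $g/4$ with probability at most $1/5$. The answer is thus correct with probability above $2/3$.

Since $\epsilon\ge1/n$, both $d$ and $1/g$ are polynomial in $n$ and $N$. The matrix $\Lambda$ is well conditioned, so its square root can be approximated by a power series. Everything apart from the call to $T$ therefore takes time polynomial in $n$ and $N$.

**The choice of $n$.** The function $\rho$ is decreasing, and $\rho(KN)\le\rho(N)/\sqrt K$ for $K\ge1$. Fix an integer $K\ge(12000/\zeta)^2$. The procedure then succeeds whenever $\mathcal R_n\le\rho(t)$ for some $t\ge KN$. We may assume that $\eta$ is rational and that $N$ is large.

Suppose that part 1 fails, so $\mathcal R_n<\rho(\ell_n^{1+\eta})$ for all large $n$. Choose the least $n$ with $\ell_n^{1+\eta}\ge KN$. Then $\ell_n=O(N^{1/(1+\eta)})$ and $n\le2^{\ell_n}$. The total time, including the search for $n$, is $2^{O(N^{1/(1+\eta)})}$ plus a polynomial in $M_0$. Since $N\le M_0(\log M_0)^{O(1)}$, this contradicts SH.

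If part 2 fails, choose the least $n$ with $n^\eta\ge KN$. The total time is polynomial, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## E Proof for Proposition 5

For $S\subset\mathbb Z^3$, let $e(S)$ count the pairs of points of $S$ at distance one. The next lemma places in the lattice the edge subdivision idea used for densest subgraphs in [21].

**Lemma 4.** Given a finite $\Gamma\subset\mathbb Z^3$ and integers $1\le q\le|\Gamma|$ and $e_0$, it is NP-hard to decide whether some $S\subseteq\Gamma$ with $|S|=q$ has $e(S)\ge e_0$.

*Proof.* We reduce from the problem of deciding whether a graph has a clique of size $r$. Let the graph have vertices $1,\dots,n_V$ and edges $1,\dots,n_E$. We may assume that it is connected, that $r\ge4$, and that $p:=\binom r2<n_E$. Put
$$H=2n_Vp+n_V(2n_E+1),\qquad q=(2p+1)H,\qquad e_0=q+p-r.$$

Represent vertex $v$ by the *line* $\{(i,2v,0):0\le i\le2n_E\}$. Represent edge number $j$, joining $u<v$, by the *arch* formed by the lattice path
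$$(2j,2u,1)\to(2j,2u,H)\to(2j,2v,H)\to(2j,2v,1).$$
Each arch has between $2H$ and $2H+2n_V$ points. Let $\Gamma$ be the union of the lines and arches. Each of these pieces is an induced path. The only other adjacencies join the two ends of an arch to its *feet* $(2j,2u,0)$ and $(2j,2v,0)$. The set $\Gamma$ is connected and has more than $q$ points.

Suppose that a clique exists. Its $r$ lines and $p$ arches form a set $S$ with $|S|\le q$ and $e(S)-|S|=p-r$. Adding adjacent points until $|S|=q$ does not decrease $e(S)-|S|$.

Now suppose that there is no clique, and let $|S|=q$. Let $F$ be the set of edges whose arch and both feet lie in $S$. Then $|F|\le p$, because $q<2H(p+1)$. Split $e(S)-|S|$ among the pieces, assigning to each arch the adjacencies with its feet. An arch contributes $1$ if its edge is in $F$, and at most $0$ otherwise. A line that meets $S$ contributes at most $-1$.

Hence $e(S)-q\le|F|-i$, where $i$ is the number of vertices covered by $F$. There are three cases.

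- If $i>r$, then $|F|-i<p-r$.
- If $i=r$, then $|F|<p$, since there is no clique.
- If $i<r$, then $|F|-i\le i(i-3)/2<r(r-3)/2=p-r$.

In each case $e(S)<e_0$. ∎

**The distributions.** Take an instance produced by Lemma 4, and put $N=|\Gamma|$ and $w=\epsilon(1-\epsilon)/(4N)$. Add two lattice points $z_+,z_-$ at distance at least $2$ from $\Gamma$ and from each other. Define
$$(1-\epsilon)P=w\mathbf 1_\Gamma+(1-\epsilon-Nw)\delta_{z_+},$$
$$(1+\epsilon)Q=w\mathbf 1_\Gamma+(\epsilon-qw)\delta_{z_+}+(1-(N-q)w)\delta_{z_-}.$$
Scale all points by the least positive integer $s$ for which $\theta:=e^{-s^2/2}\le w^2/2$. Since $s\le2(s-1)$, we have $\theta\ge(w^2/2)^4$.

Every admissible law has the form $\epsilon C=wx+(\epsilon-qw-a)\delta_{z_+}+b\delta_{z_-}$, where $x\in[0,1]^\Gamma$, $a,b\in[0,\epsilon]$ and $w\sum_zx_z=qw+a-b$. For this law,
$$P_X-P_Y=2wx+(A_+-2a)\delta_{z_+}-(A_--2b)\delta_{z_-},\qquad A_\pm=1-(N\pm q)w.$$
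Let $E$ be the adjacency matrix of $\Gamma$. The kernel equals $\theta$ on adjacent pairs and is at most $\theta^2$ on other distinct pairs. The coefficients of $P_X-P_Y$ have total absolute value at most $2$. The squared MMD is therefore within $4\theta^2$ of
$$\Psi=(A_+-2a)^2+(A_--2b)^2+4w^2x^\top(I+\theta E)x.$$

**Maximizing $\Psi$.** Replace $a$ and $b$ by zero, and change $x$ by $|a-b|/w$ in $\ell_1$ norm so that its sum becomes $q$. The result is admissible. Because $A_\pm-\epsilon\ge(1-\epsilon)/2$, the first two terms increase by
$$4a(A_+-a)+4b(A_--b)\ge2(1-\epsilon)(a+b).$$
The entries of $I+\theta E$ lie in $[0,1]$, so the last term decreases by at most $8Nw|a-b|\le2(1-\epsilon)(a+b)$. We may therefore take $a=b=0$.

As $\theta\le1/6$, the matrix $I+\theta E$ is positive semidefinite. The maximum over $x$ is thus attained at an indicator vector, and
$$\Big|U^2-A_+^2-A_-^2-4w^2q-8w^2\theta\max_{|S|=q}e(S)\Big|\le4\theta^2\le2w^2\theta.$$
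The two answers in Lemma 4 place $U^2$ on opposite sides of an explicit interval of length $4w^2\theta$ contained in $[0,4]$. They therefore place $U$ on opposite sides of an explicit interval of length $g=w^2\theta$.

**The choice of $n$.** Compose this construction with the reduction from 3-SAT to clique. For formulas with $M\ge2$ clauses we obtain $g\ge M^{-c_0}$, where $c_0$ depends only on the interval containing $\epsilon$. As in Appendix D, one call to $T$ decides satisfiability if $\mathcal R_n\le g/20$.

If $\mathcal R_n<n^{-\eta}$ for all large $n$, then some $n$ polynomial in $M$ suffices, so $\mathrm{NP}\subseteq\mathrm{BPP}$. If $\mathcal R_n<(\log_2n)^{-3c_0}$ for all large $n$, then $n=2^{\lceil\sqrt M\rceil}$ suffices for large $M$. The running time is then $2^{O(\sqrt M)}$, which contradicts SH. ∎

## F Proof for Proposition 6

Put $\lambda=\omega/16$ and $R=4\lambda=\omega/4$. We first show that (D) forces $\mathcal K$ to be curved in the relevant directions.

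**Lemma 5.** Let $f$ be as in (D), let $u=f/\|f\|$, and let $v_u$ maximize $\langle u,\cdot\rangle$ over $\mathcal K$. Then
$$\|v-v_u\|^2\le2R\,\langle u,v_u-v\rangle\qquad\text{for all }v\in\mathcal K.\tag{3}$$
If also $h(u)\ge2R$, then $U^2\le h(u)^2+2\|v_u^\perp\|^2$, where $\perp$ denotes the component orthogonal to $u$.

*Proof.* Let $\gamma$ be a $(1-\alpha)$-quantile of $u$. In the notation of Claim 1, $v_u$ corresponds to $g_u=\mathbf 1\{u>\gamma\}$. Let $v$ correspond to $g$, and put $p=Q(g_u-g)_+=Q(g-g_u)_+\le\alpha$. Then $\|v-v_u\|\le2\sqrt2(1+\epsilon)p$.

By (D), the quantiles of $u$ at levels $1-\alpha\pm s$ are at distance at least $s/\lambda$ from $\gamma$, for $0<s<\alpha$. On each side of $\gamma$, the integral of $|u-\gamma|$ over mass $p$ is smallest when that mass is nearest to $\gamma$. Thus
$$\langle u,v_u-v\rangle=2(1+\epsilon)\,Q\big[|g_u-g|\,|u-\gamma|\big]\ge4(1+\epsilon)\int_0^p\frac s\lambda\,ds=\frac{2(1+\epsilon)p^2}\lambda.$$
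Together with $1+\epsilon\le2$, this gives (3).

Inequality (3) says that $\mathcal K$ lies in the ball of radius $R$ about $v_u-Ru$. With $h=h(u)$ and $z=\|v_u^\perp\|$, it follows that
$$U^2\le\Big(R+\sqrt{(h-R)^2+z^2}\Big)^2\le h^2+z^2\Big(1+\frac R{h-R}\Big)\le h^2+2z^2.\qquad∎$$

Let $b=b_0+\tau\le\omega/4$. Jensen's inequality gives $\mathbb E\|v_0\|\ge\omega$, and each observation changes $\|v_0\|$ by at most $\sqrt2/n$. By McDiarmid's inequality and Proposition 1, with probability at least $1-3e^{-n\tau^2/2}$ we have $d_H\le b$ and $\|v_0\|\ge3\omega/4$. We work on this event.

All iterates lie in $\widehat{\mathcal K}$; for $v_0$, take $C=\widehat Q$. Put $u=v_j/\|v_j\|$ and $\hat h=\langle u,v_{j+1}\rangle$. Then $\|v_j\|\le\hat h\le\|v_{j+1}\|$, so every iterate satisfies the requirements on $f$ in (D). Also $|h(u)-\hat h|\le b$, which gives $h(u)\ge\omega/2=2R$.

Choose $v\in\mathcal K$ within distance $b$ of $v_{j+1}$. Then $\langle u,v_u-v\rangle\le2b$, and (3) gives $\|v-v_u\|\le\sqrt{\omega b}$. Since $b\le\frac12\sqrt{\omega b}$,
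$$\|v_u^\perp\|^2\le\Big(\|v_{j+1}^\perp\|+\tfrac32\sqrt{\omega b}\Big)^2\le2\big(\|v_{j+1}\|^2-\hat h^2\big)+\tfrac92\omega b.$$
We also have $\omega\le U$ and $h(u)^2\le\hat h^2+2Ub$. Lemma 5 now yields
$$U^2\le4\|v_{j+1}\|^2-3\hat h^2+11Ub\le4\|v_{j+1}\|^2-3\|v_j\|^2+11Ub.$$

With $e_j=U^2-\|v_j\|^2$, this reads $4e_{j+1}\le3e_j+11Ub$. By induction, $e_j\le(3/4)^jU^2+11Ub$. If $\|v_j\|\le U$, then
$$U-\|v_j\|\le e_j/U\le\sqrt2\,(3/4)^j+11b.$$
Otherwise, $0<\|v_j\|-U\le d_H\le b$. ∎
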